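# On the Role of the Queue Size in Coded Multipath Communication with an Unknown Erasure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded multipath communication, a block is encoded into $N$ packets, one per path, and any $K$ of them suffice for decoding. The best settings for the Age of Information (AoI) depend on the erasure probability, which a sender without feedback cannot observe. We ask how far a longer queue can make up for this ignorance. We consider $K\ge2$ and identical exponential paths whose common delivery probability is only known to lie in $[1/\Lambda,1]$. The sender chooses the generation times, stores up to $L$ packets per path, and may repeat stored packets. For all fixed $K$, $N$ and $L$, we prove that the best worst-case ratio between its average AoI and that of a fully informed sender is $\Theta(\Lambda^\beta)$. The exponent $\beta$ is given by an explicit recursion and is of order $2^{-NL/K}$. The optimal order is attained by queues that discard their newest packets first. If packets leave each queue oldest first, the exponent stays at its $L=1$ value for every $L$.

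## I. Introduction

Spreading a coded block over several paths protects it against slow service and lost packets, but complicates the decision to preempt. Chiariotti, Soret and Popovski [1] studied this decision in the $D/M/(K,N)/L$ fork-join queue, in which each path stores $L$ packets and drops the oldest on overflow. They found that full preemption ($L=1$) is often suboptimal, and that the best queue size and generation period depend on the code and on the erasure probability.

However, the erasure probability is the one channel parameter of that model which the sender cannot measure: a queue sees its packets leave, but not whether they arrive. A sender that changes blocks quickly rarely completes one on a bad channel, while a sender that persists with each block wastes a good channel. This suggests a second use for the queue, namely to keep blocks of very different ages in transmission together, each intended for a different channel quality.

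In this work, we determine how much each position in the queue is worth for this purpose. The paths are identical, $2\le K\le N$, and the delivery probability is only known to lie in $[1/\Lambda,1]$. We enlarge the policy class of [1] by allowing arbitrary generation times, dropping rules and repetitions. The *penalty* of a policy is the worst-case ratio of its time-average AoI to the informed optimum. Define

$$
u_0=\dots=u_{K-1}=2,\qquad u_s=2+2u_{s-K}\Big(1-\frac1{u_{s-K+1}}\Big),\quad \beta_s=\frac1{u_s-2}\quad(s\ge K). \tag{1}
$$

Our contributions, as $\Lambda\to\infty$ with $K$ and $N$ fixed, are the following:

- For each fixed $L$, the minimum penalty is $\Theta(\Lambda^{\beta_{NL}})$. For example, if $K=N>L$, the exponent is $1/(2^{L+1}-2)$, which gives $1/2,\ 1/6,\ 1/14,\dots$
- If packets leave each queue oldest first, as in [1], the minimum penalty is $\Theta(\Lambda^{\beta_N})$ for each fixed $L$. A longer queue then gains at most a constant factor.
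- A penalty of $(\log\Lambda)^d$, for fixed $d>1$, requires $L=(1+o(1))\frac KN\log_2\log\Lambda$, and this size is sufficient. Oldest-first queues need a size that grows at least as a power of $\Lambda$.

Sec. II reviews earlier work and Sec. III gives the model. The lower bounds are derived in Sec. IV and the matching policy in Sec. V. Sec. VI collects the results, and Sec. VII concludes.

## II. Related Work

For uncoded updates and exponential servers, preemptive service of the freshest packet is age-optimal [2]. Similarly, when an update fits in one symbol of an erasure channel, it is optimal to send the latest update, whatever the erasure probability [3]. Our question therefore only arises when decoding takes several packets.

For such updates, Yates *et al.* [4] showed that fixed redundancy without feedback can nearly match a rateless scheme with feedback. They also pointed out that the redundancy must be tuned to the erasure rate. The AoI of coded parallel servers with known parameters is analyzed in [1] and [5]. Banerjee and Ulukus [6] recently showed that, on parallel erasure channels with feedback, serving one update at a time is within a factor 2 of optimal. Unknown channels have been handled by adapting the code through feedback [7]. We know of no earlier work that determines how the loss from an unknown channel depends on the queue size or the dropping order.

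Our policy borrows an idea from Luby, Sinclair and Zuckerman [8], who restart a randomized algorithm of unknown running time by interleaving dyadic time scales, at a logarithmic overhead. We claim neither that pattern nor the logarithmic phenomenon as new. Our subject is the polynomial loss caused by finite memory. Exponents that converge geometrically in a resource also occur in batched bandit problems [9].

## III. System Model

Below, $c$ and $C$ denote positive constants that depend only on $K$ and $N$, where $2\le K\le N$.

### A. Policies and Penalty

When a block is generated, it is encoded into $N$ packets, and packet $j$ is either admitted to queue $j$ or discarded. Each queue holds at most $L$ packets, including the one in service. A packet that has been discarded or has left its queue cannot return. The block is decoded once $K$ distinct packets have been received.

We represent exponential service by an independent Poisson clock of rate $\mu$ on each path. At each *tick* of the clock, the packet in service, if any, is transmitted. Each tick is independently erased with probability $\varepsilon=1-p$.

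A *policy* chooses the generation times (finitely many in finite time), the packets to admit, the packet in service, and the time at which each packet leaves. It may keep a transmitted packet and send it again. It may also randomize, coordinate the paths, and use $\mu$, $\Lambda$ and all past ticks. It does not know $p$ and does not observe erasures.

A policy is *oldest-first* if no packet leaves a queue before an older packet in the same queue. The system of [1] is oldest-first, and so is every policy with $L=1$.

The AoI $\theta(t)$ is the time since the generation of the freshest decoded block, with $\theta(t)=t$ before the first decoding. Its average under policy $\pi$ is

$$
\bar\theta(\pi,p)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\theta(y)\,dy .
$$

Let $\theta^*(p)$ be the infimum of this quantity for a sender that knows $p$, has feedback, and has unlimited queues. Then

$$
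\frac1{N\mu p}\le\theta^*(p)\le\frac{1+2^N}{\mu p}. \tag{2}
$$

The lower bound holds because the age is at least the time since the last unerased tick. For the upper bound, generate a block every $1/(\mu p)$ seconds and repeat it on all paths until the next one. Each block is then decoded, independently, with probability at least $2^{-N}$.

The minimum penalty is

$$
R_L(\Lambda)=\inf_\pi\ \sup_{1/\Lambda\le p\le1}\frac{\bar\theta(\pi,p)}{\theta^*(p)},
$$

and $R^{\rm old}_L(\Lambda)$ is the same infimum over oldest-first policies.

### B. Properties of the Exponents

Let $\gamma_s=u_s/(u_s-1)$. For a given $s\ge K$, we abbreviate

$$
\beta=\beta_s,\quad \gamma=\gamma_s,\quad \gamma'=\gamma_{s-K+1},\quad \gamma''=\gamma_{s-K},\quad x=\gamma'/\gamma''.
$$

**Lemma 1.** The sequence $u_s$ is nondecreasing, and $2^{s/K}\le u_s\le4\cdot2^{s/K}$. For $s\ge K$,

$$
\gamma=1+\frac{\beta}{1+\beta},\qquad \gamma'-x=2\beta,\qquad 0\le1-x\le\beta\le\frac12 . \tag{3}
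$$

*Proof.* We have $u_K=\dots=u_{2K-2}=4$ and $u_{2K-1}=5$. The recursion is increasing in both arguments, so monotonicity follows by induction. It gives $x\le1$, $\beta\le1/2$, and $2u_{s-K}\le u_s\le2u_{s-K}+2$. Hence $2^{m+1}\le u_s\le2^{m+2}-2$ for $m=\lfloor s/K\rfloor$.

The first identity in (3) is immediate. The second follows from $\gamma'-x=\gamma'/u_{s-K}$ and $u_s-2=2u_{s-K}/\gamma'$.

Consequently $1-x=2\beta-1/(u_{s-K+1}-1)$, so $1-x\le\beta$ is equivalent to $u_s\ge u_{s-K+1}+1$. The initial values give this for $s<2K$. For $s=r+K$ with $r\ge K$, induction and monotonicity give

$$
u_s\ge2+2(u_{r-K+1}+1)\Big(1-\frac1{u_{r-K+2}}\Big)\ge u_{r+1}+1.\qquad\blacksquare
$$

## IV. Analysis: Lower Bounds on the Penalty

A bad channel forces the sender to hold some blocks for a long time. Meanwhile, better channels must be served with the remaining queue positions. We turn this observation into an induction on the number of positions.

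### A. Measuring the Age in Ticks

Number the ticks of all paths together, and let $t_1<t_2<\cdots$ be their times. The *birth index* $g_i$ of block $i$ is the number of ticks at or before its generation. The *tick age* $\kappa_\ell$ is $\ell$ minus the largest birth index of a block decoded by tick $\ell$, or $\ell$ if there is no such block.

**Lemma 2.** Every policy satisfies $\bar\kappa:=\limsup_n\frac1n\sum_{\ell\le n}\mathbb E\kappa_\ell\le6N\mu\,\bar\theta(\pi,p)$.

*Proof.* Rescale time so that $N\mu=1$, and put

$$
G_\ell=\max_{0\le m<\ell}\big(m/2-(t_\ell-t_{\ell-m})\big).
$$

A unit exponential variable $\xi$ has $\mathbb E\exp(1-2\xi)=e/3<1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(G_\ell>z)\le e^{-2z}$, so $\mathbb EG_\ell\le1/2$.

On $[t_\ell,t_{\ell+1})$ we have

$$
\theta(t)\ge t_\ell-t_{\ell-\kappa_\ell+1}\ge(\kappa_\ell-1)/2-G_\ell .
$$

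The gap $t_{\ell+1}-t_\ell$ is independent of $(\kappa_\ell,G_\ell)$. Therefore $\mathbb E\int_0^{t_{n+1}}\theta\ge\sum_{\ell\le n}(\mathbb E\kappa_\ell/2-1)$.

Since $\theta(t)\le t$, the left side is at most $\mathbb E\int_0^{2n}\theta+\mathbb E[t_{n+1}^2;\,t_{n+1}>2n]$, and the last term tends to zero. Thus $\bar\kappa\le4\bar\theta+2$. Finally, $\bar\theta\ge1$ by (2). $\blacksquare$

We now condition on the clocks and on the private randomness of the policy. The schedule becomes deterministic and does not depend on $p$. Only the erasures remain random.

### B. Effect of a Single Block

A *window* is a set of consecutive ticks $J=\{\ell_0+1,\dots,\ell_0+n\}$. A block is *born in* $J$ if its birth index belongs to $J$.

The packet of such a block $i$ on path $j$ is in its queue just before ticks $g_i+1,\dots,g_i+h_{ij}$ of $J$, for some $h_{ij}\ge0$. Let $b_i$ and $a_i$ be the $(K-1)$-th and $K$-th largest of $h_{i1},\dots,h_{iN}$, and define

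$$
J_i'=\{g_i+1,\dots,g_i+b_i\},\qquad J_i''=\{g_i+1,\dots,g_i+a_i\}.
$$

The block holds at least $K-1$ packets throughout $J_i'$, and at least $K$ throughout $J_i''$. Since $K\ge2$, each tick lies in at most $NL$ of the windows $J'_i$, and in at most $NL$ of the windows $J''_i$.

Among any $K$ paths, the shortest holding time is at most $a_i$ and the second shortest is at most $b_i$. Decoding by the end of $J$ therefore requires two distinct unerased ticks, one in $J_i''$ and one in $J_i'$. Hence

$$
\mathbb P(i\text{ is decoded by the end of }J)\le pa_i\min(1,pb_i). \tag{4}
$$

To treat both classes of policies together, we define the *load* of $J$ and an integer $P$ in one of two ways:

- For general policies, the load is the largest total number of packets held, at a tick of $J$, by blocks born in $J$. We set $P=1$.
- For oldest-first policies, the load is the number of paths that hold a packet of a block born in $J$ at some tick of $J$. We set $P=KL$.

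Every window has load at most $NL$ in the first case, and at most $N$ in the second.

**Lemma 3.** Let $J$ have load at most $s$. If $s<K$, no block born in $J$ is decoded by the end of $J$. If $s\ge K$, each $J_i'$ splits into at most $P$ windows of load at most $s-K+1$, and each $J_i''$ splits into at most $P$ windows of load at most $s-K$.

*Proof.* A decoded block holds at least $K$ packets at tick $g_i+1$, which proves the first claim. For general policies, the second claim follows by subtracting the packets of block $i$, which is not born in $J_i'$ or $J_i''$.

For oldest-first policies, suppose $J_i'$ is nonempty and choose $K-1$ paths that hold block $i$ throughout it. A younger packet admitted on one of these paths cannot leave before that of block $i$. Each chosen path therefore holds at most $L-1$ different younger packets during $J_i'$. Cut $J_i'$ after their birth indices. In each resulting window, the blocks born in it use none of the chosen paths, so its load is at most $s-K+1$. The argument for $J_i''$ uses $K$ paths and gives at most $K(L-1)+1\le P$ windows. $\blacksquare$

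### C. Computing the Cost of a Window

For $\delta\ge1$, define the cost of $J$ on the channel with $p=1/\delta$ as

$$
A_\delta(J)=\frac1\delta\,\mathbb E\sum_{\ell\in J}\min(\kappa_\ell,\ \ell-\ell_0).
$$

For a distribution $\nu$ of $\delta$, let $A_\nu(J)$ be the corresponding average. Passing to a subwindow can only decrease each summand. Thus, if subwindows of $J$ cover each tick at most $NL$ times, their costs add up to at most $NL\,A_\nu(J)$.

Suppose that $D$ blocks born in $J$ are decoded by its end. Their birth indices cut $J$ into at most $D+1$ runs, and the summand is at least $r$ at the $r$-th tick of a run. The Cauchy–Schwarz and Jensen inequalities give

$$
A_\delta(J)\ge\frac{n^2}{2\delta(1+\mathbb ED)}. \tag{5}
$$

Let $\varphi(y)=\min(y,y^2)$. For nonnegative arguments,

$$
y\min(1,z)\le\varphi(y)+\varphi(z),\qquad \varphi\Big(\sum_{r=1}^Py_r\Big)\le P\sum_{r=1}^P\varphi(y_r). \tag{6}
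$$

The first inequality is clear for $y\ge1$, and otherwise follows from $2y\min(1,z)\le y^2+\min(1,z)^2$. For the second, use the largest $y_r$ if it is at least 1, and Cauchy–Schwarz otherwise.

**Lemma 4.** Put $M=NLP$ and $c_0=1/(12M)$. For every integer $s\ge0$ and real $T\ge1$, there is a finitely supported distribution $\nu_{s,T}$ on $[1,T^{2-\gamma_s}]$, independent of the schedule, such that every window $J$ of length $n$ and load at most $s$ satisfies

$$
A_{\nu_{s,T}}(J)\ge c_0\,T^{\gamma_s}\varphi(n/T).
$$

*Proof.* For $s<K$, we have $\gamma_s=2$ and take the point mass at 1. Lemma 3 gives $A_1(J)\ge n^2/2$, which suffices.

For $s\ge K$, set $\delta=T^{2-\gamma}=T^{1/(1+\beta)}$. Let $\nu_{s,T}$ be the equal mixture of three distributions: the point mass at $\delta$,

$$
\nu'=\nu_{s-K+1,\,\delta},\qquad\text{and}\qquad \nu''=\nu_{s-K,\,\delta^x}.
$$

All three are supported in $[1,\delta]$. Write $X=A_{\nu'}(J)+A_{\nu''}(J)$.

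On the channel $p=1/\delta$, (4) and (6) give

$$
\mathbb ED\le\delta^{x-1}\sum_i\big[\varphi(b_i/\delta)+\varphi(a_i/\delta^x)\big].
$$

Split $J_i'$ and $J_i''$ as in Lemma 3, and apply (6) and the induction hypothesis to the parts. Each of the two families covers a tick at most $NL$ times, and $(\delta^x)^{\gamma''}=\delta^{\gamma'}$. Hence, by (3),

$$
\mathbb ED\le\frac{MX}{c_0}\,\delta^{x-1-\gamma'}=\frac{MX}{c_0}\,\delta^{-1-2\beta}. \tag{7}
$$

If $\mathbb ED\le1$, then (5) gives $A_\delta(J)\ge n^2/(4\delta)\ge3c_0T^\gamma(n/T)^2$. If $\mathbb ED>1$, then (5) and (7) give

$$
A_\delta(J)+X\ge\frac{c_0n^2\delta^{2\beta}}{4MX}+X\ge n\delta^\beta\sqrt{c_0/M}\ge3c_0T^\gamma\,\frac nT,
$$

where we used $\delta^\beta=T^{\gamma-1}$. Since $A_{\nu_{s,T}}(J)=(A_\delta(J)+X)/3$, the claim holds in both cases. $\blacksquare$

Take $s=NL$ for general policies and $s=N$ for oldest-first policies. Apply Lemma 4 with $T=\Lambda^{1+\beta_s}$ and $J=\{1,\dots,n\}$, where $n\ge T$. The distribution is supported in $[1,\Lambda]$, and the cost is at least $c_0n\Lambda^{\beta_s}$.

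Since the distribution does not depend on the schedule, we can remove the conditioning. Its support is finite, so letting $n\to\infty$ gives some $p\in[1/\Lambda,1]$ with $p\bar\kappa\ge c_0\Lambda^{\beta_s}$. By Lemma 2,

$$
\sup_{1/\Lambda\le p\le1}N\mu p\,\bar\theta(\pi,p)\ge\frac{\Lambda^{\beta_s}}{72\,NLP}. \tag{8}
$$

## V. Analysis: The Nested Policy

The lower bound indicates how to treat a block intended for $p=1/\delta$. It should keep $K-1$ packets for a time of order $\delta$, and release its $K$-th packet after a time of order $\delta^x$. Younger blocks use whichever positions are free.

### A. Decoding Probability for a Single Block

Number the queue positions $1,\dots,NL$, and assign them to the paths cyclically. Any $K$ consecutive positions then lie on distinct paths.

We measure time in *frames* of $L/\mu$ seconds. In every frame, each path serves its $L$ positions in a fixed order, for $1/\mu$ seconds each. In any interval of $h\ge1$ frames, a position thus receives at least $h/(2\mu)$ seconds of service.

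All our schedules are deterministic. A block of *level* $j\ge0$ keeps $K-1$ packets for $2^j$ frames and one more packet for $a$ frames, where $1\le a\le2^j$. For an integer $k\ge0$, its *$k$-weight* is $\min(1,a2^{-k})$ if $j\ge k$, and zero otherwise.

Suppose $p\ge2^{-k}$, and call a block *timely* if it is decoded within $2^k$ frames of its generation. Since $1-e^{-w/2}\ge w/3$ on $[0,1]$, a block of $k$-weight $w$ is timely with probability at least $3^{-K}w$. These events are independent across blocks, which use disjoint service intervals on each path.

Call a half-open time interval *heavy* if the blocks generated in it have total $k$-weight at least 1. A timely block is generated in a heavy interval with probability at least

$$
\eta=1-\exp(-3^{-K}).
$$

### B. Combining Schedules

Let $W$ be a schedule of finite duration $|W|$ that starts and ends with empty positions. A partition of its duration into intervals is *admissible* if it has only one interval, or if all its intervals are heavy. Let $Q_k(W)$ be the infimum of the sum of squared interval lengths over admissible partitions.

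Clearly $Q_k(W)\le|W|^2$, and adding blocks cannot increase $Q_k$. Writing concatenation as a product, we also have

$$
Q_k(W_1\cdots W_r)\le\sum_iQ_k(W_i)\quad\text{if every }W_i\text{ is heavy}, \tag{9}
$$

$$
Q_k(W_1W_2)\le2Q_k(W_1)+2Q_k(W_2)\quad\text{in all cases}. \tag{10}
$$

For (9), join the partitions. For (10), if one schedule is not heavy, merge it with the adjacent interval of the other.

**Lemma 5.** Let $C_0=384$. For every $0\le s\le NL$ and real $T\ge0$, there is a schedule $W_s(T)$ of duration $T$, using only positions $1,\dots,s$, such that

$$
Q_k(W_s(T))\le C_0\,u_s\,2^k\,T^{\gamma_s}\qquad\text{for all }k\ge0 .
$$

*Proof.* For $s<K$, the idle schedule works. Let $s\ge K$, write $u=u_s$, and assume the claim for smaller $s$.

*Cells.* A cell of level $j$ lasts $2^j$ frames and starts by generating a block. This block occupies positions $s-K+2,\dots,s$ for the whole cell, and position $s-K+1$ for the first $a=2^{jx}$ frames. In the free positions, we run $W_{s-K}(a)$ followed by $W_{s-K+1}(2^j-a)$. By (10) and $x\gamma''=\gamma'$, the cell has

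$$
Q_k\le4C_0u\,2^{k+j\gamma'}.
$$

*Trains.* The train $B_j$ consists of $\lceil2^{j(1-x)}\rceil$ consecutive cells of level $j$. It is heavy for every $k\le j$. We claim that

$$
|B_j|\le2\cdot2^{j(1+\beta)},\qquad Q_k(B_j)\le8C_0u\,2^{k+j(1+2\beta)}\quad(k\le j). \tag{11}
$$

The first bound follows from $1-x\le\beta$. If $2^k\le a$, every cell is heavy, and the second bound follows from (9) and $\gamma'-x=2\beta$.

If $a<2^k\le2^j$, put $r=\lceil2^k/a\rceil$ and divide the train into groups of between $r$ and $2r-1$ cells. Each group is heavy and lasts at most $4\cdot2^{k+j\beta}$ frames. Thus $Q_k(B_j)\le4\cdot2^{k+j\beta}|B_j|$, which proves (11).

*Interleaving the levels.* Let $U_0$ be an idle interval. For an integer $n\ge0$, define

$$
U_{j+1}=U_jB_jU_j,\qquad V=B_nU_n,\qquad Y=u\,2^{n\beta}.
$$

The train $B_j$ occurs at most $2^{n-j}$ times in $V$. The inequality $\sum_{j\le n}2^{jy}\le2^{ny}(1+1/(y\ln2))$ gives

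$$
\sum_{j\le n}2^{j\beta}\le\tfrac32Y,\qquad u\sum_{j\le n}2^{2j\beta}\le Y^2 .
$$

By (11), the trains in $V$ last at most $3\cdot2^nY$ frames in total. For any $Z\ge3Y$, we can therefore choose $|U_0|$ so that $|V|=2^nZ$.

For $k\le n$, the schedule $V$ is a concatenation of $2^{n-k}$ heavy segments of the form $B_jU_k$, with $j\ge k$. In particular, $|U_k|\le2^kZ$. Equations (9)–(11) yield

$$
Q_k(V)\le2^{n-k}\cdot2(2^kZ)^2+2\sum_{j=k}^n2^{n-j}Q_k(B_j)\le2^k|V|\Big(2Z+\frac{16C_0Y^2}{Z}\Big). \tag{12}
$$

The final bound also holds for $k>n$, because then $|V|^2\le2^k|V|Z$.

*Choosing the parameters.* If $T<32u$, the idle schedule has $Q_k=T^2\le32uT^\gamma$. Otherwise, take the largest $n$ with $32u\,2^{n(1+\beta)}\le T$, and set $Z=T/2^n$. Then $32Y\le Z\le96Y$, and $Y\le uT^{\gamma-1}$ by (3). With $W_s(T)=V$, (12) gives

$$
Q_k(W_s(T))\le2^kTY\,(192+C_0/2)\le C_0u\,2^kT^\gamma.\qquad\blacksquare
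$$

### C. Computing the Average Age

The *nested policy* repeats $V$ forever, with $s=NL$, $n=\lceil\log_2\Lambda\rceil$ and $Z=3Y$. A packet admitted during the stay of an older one leaves no later than it, so the queues discard their newest packets first.

Given $p\in[1/\Lambda,1]$, let $k=\lceil\log_2(1/p)\rceil\le n$. The schedule $V$ is heavy. By (12), it has a partition into heavy intervals whose squared lengths add up to at most $C2^k|V|Y$. Repeat this partition in every period, and let $y_1,y_2,\dots$ be the interval lengths.

Let $\psi(t)$ be the time since the last generation of a timely block, or $t$ if there has been none. For $t$ in interval $i$, independence gives

$$
\mathbb E\psi(t)\le y_i+\sum_{m=1}^{i-1}(1-\eta)^{m-1}y_{i-m}.
$$

We integrate this bound and use $2y_iy_{i-m}\le y_i^2+y_{i-m}^2$. The time average of $\mathbb E\psi$ is then at most $(1+1/\eta)C2^kY$.

Moreover, $\theta(t+2^k)\le\psi(t)+2^k$. Since $2^k\le2/p$ and a frame lasts $L/\mu$ seconds, we obtain

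$$
\bar\theta(\pi,p)\le\frac{C\,L\,u_{NL}\,\Lambda^{\beta_{NL}}}{\mu p}\qquad\text{for all }p\in[1/\Lambda,1]. \tag{13}
$$

## VI. Results

### A. Minimum Penalty

**Theorem 1.** In the model of Sec. III, for all $2\le K\le N$, $L\ge1$ and $\Lambda\ge1$,

$$
\frac cL\,\Lambda^{\beta_{NL}}\le R_L(\Lambda)\le C\,L\,2^{NL/K}\Lambda^{\beta_{NL}},
$$

$$
\frac c{L^2}\,\Lambda^{\beta_N}\le R^{\rm old}_L(\Lambda)\le C\,\Lambda^{\beta_N},
$$

where $c$ and $C$ depend only on $K$ and $N$.

*Proof.* The lower bounds follow from (8) and (2). The first upper bound follows from (13), (2) and Lemma 1. For the second, use the nested policy with $L=1$, which is oldest-first and feasible for every queue size. $\blacksquare$

Induction in (1) gives $u_{mK+r}=2^{m+1}$ whenever $m,r\ge0$ and $m+r<K$. This proves the closed form for $K=N>L$ stated in the Introduction. Table I evaluates (1) for the $K=4$ codes studied in [1].

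**Table I.** Reciprocal of the penalty exponent, rounded to two decimals.

| $(K,N)$ | $L=1$ | $L=2$ | $L=3$ | Oldest-first, any fixed $L$ |
|---|---|---|---|---|
| $(4,5)$ | 2 | 6.4 | 20.16 | 2 |
| $(4,6)$ | 2 | 14 | 32.92 | 2 |
| $(4,7)$ | 3 | 15.24 | 62.79 | 3 |

For the $(4,6)$ code, a second position in each queue reduces the penalty from order $\Lambda^{1/2}$ to order $\Lambda^{1/14}$. Under the oldest-first rule, it stays of order $\Lambda^{1/2}$. These statements concern large uncertainty: we have not optimized the constants, and the bounds do not rank policies when $\Lambda$ is small.

### B. Queue Size Optimization

**Corollary 1.** Fix $2\le K\le N$ and $d>1$. As $\Lambda\to\infty$, the smallest $L$ with $R_L(\Lambda)\le(\log\Lambda)^d$ is

$$
(1+o(1))\,\frac KN\log_2\log\Lambda .
$$

The same target for $R_L^{\rm old}$ requires $L\ge\Lambda^{\beta_N/2-o(1)}$.

*Proof.* Let $L_0=\lceil\frac KN\log_2\log_2\Lambda\rceil$. Lemma 1 gives $\Lambda^{\beta_{NL_0}}=O(1)$, so $R_{L_0}(\Lambda)=O(\log\Lambda\,\log\log\Lambda)$.

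Conversely, if some $L\le L_0$ meets the target, Theorem 1 gives $\beta_{NL}=O(\log\log\Lambda/\log\Lambda)$. Since $1/\beta_{NL}\le4\cdot2^{NL/K}$, we get $L\ge(1-o(1))L_0$. The last claim follows from the lower bound on $R_L^{\rm old}$. $\blacksquare$

## VII. Conclusion

We have determined, for every fixed code with $K\ge2$ and every fixed queue size, the order of the average-AoI penalty caused by an unknown erasure probability on identical exponential paths without feedback. Every $K$ additional positions roughly halve the exponent, provided that young packets can be discarded while old ones are kept. Queues that are emptied oldest first do not improve the exponent at all.

The analysis does not cover unequal erasure probabilities, codes that mix several blocks, or percentiles of the peak age. The best constants for moderate $\Lambda$ also remain open.
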